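\documentclass[12pt,onecolumn,conference,compsoc]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\On}{\mathbb{O}_n}
\newcommand{\Dn}{\mathbb{D}_n}
\newcommand{\Sn}{\mathbb{S}_n}

\begin{document}
\title{On Reaching and Counting the Optimal Symmetric Fix-Free Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary symmetric fix-free code is a set of binary palindromes none of which
is a prefix of another. Tabatabaei Yazdi and Savari showed that every optimal
code of this kind with $n$ codewords can be reached from one root code by
$O(n^2)$ replacement operations, and they suggested that $O(n\log n)$
operations may suffice. We prove that, over all sources with $n$ positive
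probabilities, the worst-case number is $\Theta(\sqrt{n/\log n})$. We also
prove their conjecture that the sum of the codeword lengths falls at every step
of a shortest sequence of operations leading to an optimal code, where, as in
their work, codes with dominated length sequences are discarded. Finally, we
show that the number of optimal length sequences is $2^{\Theta(\log^2 n)}$ and
that a table containing an optimal code for every source can be built in time
$2^{O(\log^2 n)}$.
\end{abstract}

\section{Introduction}

A single channel error can cause the decoder of a variable length code to lose
track of the codeword boundaries. The damage is easier to contain when the
data can also be parsed from the far end. {\em Fix-free} codes, in which no
codeword is a prefix or a suffix of another, allow this, and they have been
studied for that reason in joint source-channel coding \cite{twm,tsai}.

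This paper concerns binary {\em symmetric} fix-free codes, whose codewords are
palindromes \cite{twm}. Such a code is {\em optimal} if it has minimum expected
length within this class for some source with positive probabilities. Optimal
codes have been computed by satisfiability methods \cite{aks,stak} and by an
$A^*$ search \cite{hwh}. The computations of \cite{aks,stak} indicate that
there are remarkably few optimal length sequences. For $30$ codewords a list
of $46$ serves every source \cite[Appendix]{ts}, whereas the number of Huffman
length sequences grows exponentially \cite{ehp}.

The closest earlier work is that of Tabatabaei Yazdi and Savari \cite{ts}.
They start from the {\em root code} $R_n=\{0,\ 11,\ 101,\ 1001,\ \dots\}$ with
$n$ words. Their operation, written $\Rightarrow$, replaces one codeword by
its minimal palindromic extensions and then keeps the $n$ shortest words.
Their main result is the following.

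\begin{theorem}\label{thm:old}
\cite[Thm.~5]{ts} Up to complementing all bits, every optimal symmetric
fix-free code with $n$ codewords can be obtained from $R_n$ by $O(n^2)$
applications of $\Rightarrow$.
\end{theorem}

A comment after that theorem offers evidence for the bound $O(n\log n)$. We
know of no later improvement. In Section~3 we show that
$O(\sqrt{n/\log n})$ operations always suffice and that the uniform source
requires this many, up to a constant factor. In Section~4 we prove
Conjecture~18 of \cite{ts}: a search for the undominated codes may discard
every operation which fails to reduce the sum of the codeword lengths. In
Section~5 we account for the slow growth seen in \cite{aks,stak}. The number
of optimal length sequences is $2^{\Theta(\log^2 n)}$, so it is far from
exponential but eventually exceeds every polynomial.

We work in the tree of palindromes which underlies \cite{ts}. Describing a
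code by its internal nodes and then taking the shallowest available leaves is
also the approach of Golin and Young \cite{gy} to unequal letter costs. Our
count of the children of a node is in the spirit of the recurrences for
unbordered words and for words without palindromic prefixes \cite{nielsen,gs}.

\section{Preliminaries}

Throughout, $n\geq 3$, logarithms have base $2$, and the constants in
asymptotic notation are absolute. Palindromes are binary and, unless we say
otherwise, nonempty. A string $w$ has length $|w|$, reversal $\tilde w$, and
bitwise complement $\overline w$. Two strings are {\em comparable} if one is a
prefix of the other. A {\em code} is a finite prefix-free set $C$ of
palindromes, and $\|C\|$ is the sum of its codeword lengths. A code with $n$
words cannot contain both $0$ and $1$, so it or its complement avoids $1$.

An {\em extension} of a palindrome $\sigma$ is a palindrome having $\sigma$ as
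a proper prefix, and $\E(\sigma)$ is the set of these. The {\em parent} of a
palindrome of length at least two is its longest proper palindromic prefix.
Following \cite{ts}, we write $\N(\sigma)$ for the set of {\em children} of
$\sigma$ and $\N_n(\sigma)$ for the set of those of length at most $n$. Every
extension of $\sigma$ has exactly one prefix in $\N(\sigma)$.

Let $s_1=0$ and $s_i=10^{i-2}1$ for $i\geq 2$, so that
$R_n=\{s_1,\dots,s_n\}$. Every palindrome other than $1$ has exactly one $s_i$
as a prefix. We call the words $s_i$ and $\overline{s_i}$ with $i\geq 2$
{\em basic}. They are the children of $1$ and of $0$.

Let $\Sn$ be the set of $n$-word codes which avoid $1$ and have no word longer
than $n$. For $S,S'\in\Sn$ and $\pi\in S$ we write
$S\overset{\pi}\Rightarrow S'$, and say that $\pi$ is {\em replaced}, if $S'$
consists of $n$ shortest words of $(S\setminus\{\pi\})\cup\N_n(\pi)$. As in
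\cite{ts}, ties may be broken in any way. A {\em transformation} is a sequence
of such steps. For a code $C$, let $P(C)$ be the set of palindromes other than
$1$ which are proper prefixes of codewords.

A {\em source} is a probability vector with $p_1\geq\dots\geq p_n>0$. With
$p_{n+1}=0$, a code with sorted lengths $l_1\leq\dots\leq l_n$ has expected
length
\begin{equation}
\sum_{i=1}^n p_il_i=\sum_{i=1}^n(p_i-p_{i+1})(l_1+\dots+l_i).
\label{eq:abel}
\end{equation}
An $n$-word code $C'$ {\em dominates} $C$ if each partial sum
$l_1+\dots+l_i$ of $C'$ is at most that of $C$ and at least one is smaller.
Among the $n$-word codes avoiding $1$, let $\On$ consist of those which are
optimal for some source and $\Dn$ of those which no code dominates. Since the
partial sums are positive integers, every dominated code is dominated by a
member of $\Dn$.

A dominated code can be optimal only through a tie. Such codes are discarded
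in \cite{ts}, so the optimal codes of that paper all lie in $\Dn$. We keep
them, and work with $\On\cup\Dn$.

Put $g(j)=2^{\lceil j/2\rceil}$ for $j\geq-1$. For $j\geq 0$ a palindrome
$\sigma$ has exactly $g(j)$ extensions of length $2|\sigma|+j$, namely the
words $\sigma\theta\sigma$ with $\theta$ a possibly empty palindrome of length
$j$. It has at most one extension of each length below $2|\sigma|$. For every
integer $d$,
\begin{equation}
\sum_{j=-1}^{d}g(j)\leq 2^{(d+5)/2},\qquad
\sum_{j=0}^{d}(d-j)g(j)\leq 2^{(d+1)/2}\sum_{i\geq0}i2^{-i/2}
\leq 12\cdot 2^{d/2}.
\label{eq:sums}
\end{equation}
The next lemma describes all extensions of a word in terms of its parent.

\begin{lemma}\label{lem:shift}
Let $w\in\N(\sigma)$ and write $w=x\sigma=\sigma\tilde x$. Then
$v\mapsto xv\tilde x$ is a bijection from $\{\sigma\}\cup\E(\sigma)$ onto
$\E(w)$. In particular, the shortest extension of $w$ has length
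$2|w|-|\sigma|$.
\end{lemma}
\begin{IEEEproof}
If $v$ is a palindrome beginning with $\sigma$, then $xv\tilde x$ is a
palindrome with proper prefix $x\sigma=w$. Conversely, let $u\in\E(w)$, so
that $u$ begins and ends with $w$. If these two copies of $w$ overlap, their
common part is a proper prefix and a suffix of $w$. It is therefore a
palindrome, and its length is at most $|\sigma|$. In all cases
$|u|\geq 2|w|-|\sigma|=2|x|+|\sigma|$. Hence $u=xv\tilde x$ for a palindrome
$v$ which begins with $\sigma$.
\end{IEEEproof}

Taking $\sigma\in\{0,1\}$, we see that a basic word of length $k$ has $g(j)$
extensions of length $2k+j$ for each $j\geq-1$, and no others. We need to know
that many of them are children.

\begin{lemma}\label{lem:children}
Let $h(j)$ be the number of children of length $2k+j$ of a basic word of
length $k$. Then $h(j)\geq 2^{j/2-4}$ for $j\geq16$. If $k\geq20$, then
$h(j)\geq0.9\,g(j)$ for all $j\geq-1$.
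\end{lemma}
\begin{IEEEproof}
By symmetry the word is $s_k$. Let $e(t)$ count the palindromes of length $t$
with prefix $s_k$. Thus $e(k)=1$, $e(t)=g(t-2k)$ for $t\geq2k-1$, and $e(t)=0$
otherwise. By Lemma~\ref{lem:shift}, a child of length $2k+i$ has $e(j-2i)$
extensions of length $2k+j$. Therefore
\[
g(j)=h(j)+\sum_{i\geq-1}h(i)\,e(j-2i).
\]
If $j-2i\geq2k-1$, then $e(j-2i)=2^{-k-i}g(j)$. The only other term which can
be nonzero has $j-2i=k$. It requires $j\geq k-2$ and is at most
$g(i)\leq2^{(j-k+2)/4}\leq2^{j/4}$. Hence
\begin{equation}
h(j)\geq(1-\beta)g(j)-2^{j/4},\qquad
\beta=2^{-k}\sum_{i\geq-1}2^{-i}h(i),
\label{eq:h}
\end{equation}
and the term $2^{j/4}$ can be omitted when $j<k-2$.

We have $\sum_{i\geq-1}2^{-i}g(i)=2+1+3=6$, where the terms with $i\geq1$
contribute $3$. So $\beta\leq6\cdot2^{-k}$, which is at most $3/4$ for
$k\geq3$. For $k=2$, no extension of $111$ is a child of $11$. This gives
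$h(0)=0$ and $h(i)\leq g(i)/2$ for $i\geq1$, so $\beta\leq(2+3/2)/4=7/8$.
Thus for every $k\geq2$ and $j\geq16$,
\[
h(j)\geq 2^{j/2-3}-2^{j/4}\geq2^{j/2-4}.
\]
If $k\geq20$, the term $2^{j/4}$ is present only for $j\geq18$, and
(\ref{eq:h}) gives $h(j)/g(j)\geq1-6\cdot2^{-20}-2^{-9/2}>0.9$.
\end{IEEEproof}

Call a palindrome {\em free} for $C$ if it is comparable with no codeword of
$C$. Our upper bounds use optimality only through the following exchange
properties. For optimal codes, part~(d) is contained in
\cite[Thm.~2.5]{stak}.

\begin{lemma}\label{lem:exchange}
Let $C\in\On\cup\Dn$ have maximum codeword length $L$.
\begin{itemize}
\item[(a)] Every free palindrome has length at least $L$.
\item[(b)] Every $\sigma\in P(C)$ is a prefix of at least two codewords.
\item[(c)] Let $c_1,\dots,c_r$ be the codewords with prefix $\sigma\in P(C)$.
If $y_2,\dots,y_r$ are free and $\sigma,y_2,\dots,y_r$ are pairwise
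incomparable, then
\[
\sum_{i=1}^r|c_i|\leq|\sigma|+\sum_{i=2}^r|y_i|,
\]
and the inequality is strict if $C\in\Dn$.
\item[(d)] $L\leq n$, and so $C\in\Sn$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If (a) or (b) failed, one codeword could be exchanged for a shorter word. The
new code would dominate $C$ and be better for every source.

For (c), put $y_1=\sigma$. List $C$ by nondecreasing length, and number the
$c_i$ in the order of this list. By (a), the sums
$\Delta_j=\sum_{i\leq j}(|y_i|-|c_i|)$ satisfy
$\Delta_1\leq\dots\leq\Delta_r$, and $\Delta_1<0$. Suppose $\Delta_r\leq0$.
Substituting $y_i$ for $c_i$ for all $i$ gives a code. No partial sum of the
list increases, one decreases, and sorting the new list cannot increase any of
them. So the new code dominates $C$, and $C\notin\Dn$. If $\Delta_r<0$, the
total length also decreases, and (\ref{eq:abel}) shows that $C\notin\On$.

For (d), each of $s_1,\dots,s_{L-1}$ is a prefix of a codeword, by (a) and
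because $1\notin C$. A codeword of length $L$ either has none of these words
as a prefix, or has one which by (b) is a prefix of two codewords. In both
cases $n\geq L$.
\end{IEEEproof}

Part (d) shows that $\Dn$ agrees with the set of that name in \cite{ts}, where
codes are compared only within $\Sn$.

\section{The Distance to an Optimal Symmetric Fix-Free Code}

Say that a set $U$ {\em covers} $C$ if every codeword of $C$ has a prefix in
$U$. This relation is transitive, and each code in a transformation covers the
next one. If a prefix-free set of palindromes covers $C$, then each of its
words is either a prefix of a codeword or free.

For the optimal codes of \cite{ts}, the next lemma follows from Theorem~5 and
Lemma~7 of that paper. We include a short proof which applies to
$\On\cup\Dn$.

\begin{lemma}\label{lem:distance}
Every $C\in\On\cup\Dn$ can be reached from $R_n$. A shortest transformation
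has $|P(C)|$ steps and replaces exactly the words of $P(C)$.
\end{lemma}
\begin{IEEEproof}
A word outside $R_n$ can appear only when its parent is replaced. Each
$\sigma\in P(C)$ has a child in $C\cup P(C)$, and that child is not in $R_n$.
By downward induction on $|\sigma|$, every transformation from $R_n$ to $C$
replaces every word of $P(C)$.

Conversely, $R_n$ covers $C$. Suppose $S\in\Sn$ covers $C$ and $S\neq C$. Then
there is a word $\pi\in S\cap P(C)$. The set
$U=(S\setminus\{\pi\})\cup\N_n(\pi)$ is prefix-free, covers $C$, and has at
least $n$ words. At most $n$ of them are prefixes of codewords, and these have
length at most $L=\max_{c\in C}|c|$. The others are free and so have length at
least $L$. We can therefore choose $n$ shortest words of $U$ which still cover
$C$. The new code contains no prefix of $\pi$, so $\pi$ never reappears.
Repeating this step reaches $C$ after at most $|P(C)|$ steps.
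\end{IEEEproof}

It remains to estimate $|P(C)|$. Suppose $P(C)\not\subseteq\{0\}$. Let $\tau$
be a shortest word of $P(C)\setminus\{0\}$, and put
\begin{equation}
k=|\tau|,\qquad L=\max_{c\in C}|c|,\qquad J=L-2k.
\label{eq:param}
\end{equation}
The word $\tau$ is basic, so $J\geq-1$. Every word of $P(C)\setminus\{0\}$ has
a basic prefix of length at least $k$.

\begin{lemma}\label{lem:window}
If $C\in\On\cup\Dn$ and $P(C)\not\subseteq\{0\}$, then $J\leq2\log n+16$.
\end{lemma}
\begin{IEEEproof}
Assume $J\geq17$. By Lemma~\ref{lem:children}, $\tau$ has at least
$2^{(J-9)/2}$ children of length $L-1$. None is free, and none has a codeword
as a proper prefix. They are therefore prefixes of distinct codewords, and
$2^{(J-9)/2}\leq n$.
\end{IEEEproof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every $C\in\On\cup\Dn$ there are codes $S^{(1)},\dots,S^{(m)}\in\Sn$ with
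\[
R_n=S^{(0)}\Rightarrow S^{(1)}\Rightarrow\dots\Rightarrow S^{(m)}=C
\qquad\mbox{and}\qquad m=O\left(\sqrt{\frac{n}{\log n}}\right).
\]
If $C$ is optimal for the uniform source and $n$ is sufficiently large, then
every such sequence has $m=\Omega(\sqrt{n/\log n})$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:distance}, both claims are bounds on $|P(C)|$. For the upper
bound we may assume $P(C)\not\subseteq\{0\}$ and use the notation
(\ref{eq:param}).

First suppose $L<3k-2$. A child of a basic word of length $i\geq k$ has length
at least $2i-1$. By Lemma~\ref{lem:shift}, its extensions have length at least
$3i-2>L$. So every word of $P(C)\setminus\{0\}$ is basic, with length between
$k$ and $(L+1)/2$. Hence $|P(C)|\leq J+4=O(\log n)$.

Now suppose $L\geq3k-2$, and put $\Lambda=L+17$. Then $k\leq J+2$, and so
\begin{equation}
J+21\leq\Lambda\leq3J+21=O(\log n).
\label{eq:Lambda}
\end{equation}
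We may assume that $\Lambda$ exceeds a large absolute constant, since
otherwise $|P(C)|=O(1)$.

Fix $\sigma\in P(C)\setminus\{0,\tau\}$, and let $c_1,\dots,c_r$ be the
codewords which extend it. They all extend one basic word of length at least
$k$, so (\ref{eq:sums}) gives $r\leq2^{(J+5)/2}$. By
Lemma~\ref{lem:children}, $\tau$ has at least $2^{(J+9)/2}>r$ children of
length $\Lambda$. They are longer than $\sigma$ and than every codeword. Their
only proper palindromic prefixes are $\tau$ and its first bit, neither of
which is $\sigma$ or a codeword. So these children are free and incomparable
with $\sigma$. Using $r-1$ of them in Lemma~\ref{lem:exchange}(c), we obtain
\begin{equation}
\Lambda-|\sigma|\leq\sum_{i=1}^r(\Lambda-|c_i|).
\label{eq:profit}
\end{equation}

Let $\ell=|\sigma|$, let $b$ be the length of the parent of $\sigma$, and let
$d=\Lambda-2\ell$. By Lemma~\ref{lem:shift},
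\begin{equation}
2\ell-b\leq L.
\label{eq:fits}
\end{equation}
Thus the left side of (\ref{eq:profit}) is at least $(\Lambda-b)/2$. On the
right side, at most $b$ of the $c_i$ are shorter than $2\ell$, and each of
those contributes at most $d+b$, which is positive by (\ref{eq:fits}). By
(\ref{eq:sums}), the others contribute at most $12\cdot2^{d/2}$ in all.
Therefore
\[
\frac{\Lambda-b}{2}\leq b(d+b)+12\cdot2^{d/2}.
\]
If both $2^{d/2}\leq\Lambda/100$ and $b\leq\sqrt\Lambda/2$, this gives
$\Lambda/2-\sqrt\Lambda/4\leq0.37\Lambda+\sqrt\Lambda\log\Lambda$, which is
false for large $\Lambda$. So $\sigma$ is of one of the following two kinds.
In counting them we use the fact that $\sigma$ begins with $10^{k-2}$ or
$01^{k-2}$.
\begin{enumerate}
\item $\ell<\ell_0$, where $\ell_0=\Lambda/2-\log(\Lambda/100)$: At most
$\max\{1,2^{\lceil\ell/2\rceil-k+1}\}$ palindromes of length $\ell$ have a
given prefix of length $k-1$. The number of words of this kind is therefore
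\[
O(\Lambda+2^{\ell_0/2-k})=O(\Lambda+2^{J/4}/\sqrt\Lambda).
\]

\item $b>\sqrt\Lambda/2$: The parent of $\sigma$ is both a prefix and a suffix
of it, so $\sigma$ has period $\rho=\ell-b$. By (\ref{eq:fits}),
$\rho\leq(L-b)/2$. Also $\rho\geq k-1$, because bit $\rho+1$ equals the first
bit while bits $2,\dots,k-1$ do not. Bit $i$ of $\sigma$ depends only on the
orbit of $i$ under the involution $i\mapsto\ell+1-i$ of the residues modulo
$\rho$. This involution has at most two fixed points, hence at most
$\rho/2+1$ orbits. The first $k-1$ positions meet at least $(k-1)/2$ orbits.
Given $\ell$, $b$, and the first bit, there are thus at most
\[
2^{\rho/2+1-(k-1)/2}\leq2^{(J-b)/4+3/2}
\]
choices for $\sigma$. The number of words of this kind is
$O(\Lambda^22^{J/4-\sqrt\Lambda/8})=O(2^{J/4}/\sqrt\Lambda)$.
\end{enumerate}
Together with (\ref{eq:Lambda}), these estimates give
\[
|P(C)|=O\left(\log n+\frac{2^{J/4}}{\sqrt{J+21}}\right).
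\]
The last fraction increases with $J$ for $J\geq-1$, so
Lemma~\ref{lem:window} yields the upper bound.

For the lower bound, let $C$ minimize $\|C\|$, and put
$T=\lfloor2\log n\rfloor-7$. By (\ref{eq:sums}), at most $n/2$ palindromes
have length at most $T$. For large $n$, at least $T$ codewords therefore have
length $T+1$ or more. Let
\[
\ell_1=\lfloor T/2-\log(T+1)\rfloor.
\]
Suppose some codeword $c$ has $|c|\leq\ell_1$. Then $c$ has
$g(T-2|c|)\geq T+1$ extensions of length $T$. Remove $c$ and $T$ codewords of
length at least $T+1$, and insert $T+1$ of these extensions. The result is an
$n$-word code of total length at most $\|C\|-|c|$, a contradiction.

So all codewords are longer than $\ell_1$. By Lemma~\ref{lem:exchange}(a),
every palindrome of length $\ell_1\geq2$ lies in $P(C)$. Hence
\[
|P(C)|\geq2^{\ell_1/2}=\Omega(2^{T/4}/\sqrt T)=\Omega(\sqrt{n/\log n}).
\]
\end{IEEEproof}

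{\em Comment:} By (\ref{eq:abel}), some optimal code for the uniform source
lies in $\Dn$. The order $\sqrt{n/\log n}$ is therefore exact whether or not
dominated codes are discarded.

\section{Pruning the Search for Optimal Symmetric Fix-Free Codes}

Theorem~14 of \cite{ts} shows that an undominated optimal code has smaller
total length than each earlier code in a shortest transformation leading to
it. Conjecture~18 of \cite{ts} asserts that the total length falls at every
step. It is proved there for a step whose replaced word has no extension
replaced later \cite[Thm.~15]{ts}, and for two steps from the root
\cite[Thm.~20]{ts}. The remaining difficulty is that an unprofitable
replacement of $\pi$ might be repaid when a child of $\pi$ is replaced. The
following lemma will rule this out.

\begin{lemma}\label{lem:sibling}
Let $w\in\N(\pi)$, and suppose $w$ has two incomparable extensions of length
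at most $L$. Then $\pi$ has a child $w'\neq w$ with $|w|+|w'|<|\pi|+L$.
\end{lemma}
\begin{IEEEproof}
Write $w=x\pi=\pi\tilde x$, and let $z_j=x^j\pi=\pi\tilde x^j$ for $j\geq0$.
These palindromes form a chain under the prefix order, with $z_0=\pi$,
$z_1=w$, and $xz_j\tilde x=z_{j+2}$. One of the two given extensions lies
outside the chain. Let $u$ be a shortest extension of $w$ outside the chain,
so that $|u|\leq L$.

By Lemma~\ref{lem:shift}, $u=xv\tilde x$ for a palindrome $v$ with prefix
$\pi$. The word $v$ is outside the chain because $u$ is, and in particular
$v\notin\{\pi,w\}$. Since $|v|<|u|$, it is not an extension of $w$ either. So
$v$ has a prefix $w'\in\N(\pi)\setminus\{w\}$, and
\[
|w|+|w'|\leq(|\pi|+|x|)+(L-2|x|)<|\pi|+L.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:descent}
Let $S,S'\in\Sn$ satisfy $S\overset{\pi}\Rightarrow S'$. Suppose $S'$ occurs,
possibly as the last code, in a shortest transformation from $R_n$ to a code
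$C\in\On\cup\Dn$. Then $\|S'\|\leq\|S\|$, and the inequality is strict if
$C\in\Dn$. The code $S$ need not occur in that transformation.
\end{theorem}
\begin{IEEEproof}
The code $S'$ contains a child of $\pi$, which is not in $R_n$ because
$\pi\neq1$. So $\pi$ is replaced in the given transformation, and
$\pi\in P(C)$ by Lemma~\ref{lem:distance}. Moreover $S$ covers $S'$, which
covers $C$.

Let $L$ be the maximum codeword length of $C$, and let $c_1,\dots,c_r$ be the
codewords extending $\pi$. By Lemma~\ref{lem:exchange}(b), $r\geq2$. At most
$n-r+1$ words of $S$ are prefixes of codewords of $C$, so $S$ contains $r-1$
free words $y_2,\dots,y_r$. Since $S'$ has the least total length among the
$n$-word subsets of $(S\setminus\{\pi\})\cup\N_n(\pi)$, it suffices to exhibit
one such subset satisfying the claimed inequality. There are two cases.
\begin{enumerate}
\item Every $c_i$ is a child of $\pi$: In $S$, exchange $\pi,y_2,\dots,y_r$
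for $c_1,\dots,c_r$. By Lemma~\ref{lem:exchange}(c) the total length does not
increase, and it decreases if $C\in\Dn$.
\item Some child $w$ of $\pi$ lies in $P(C)$: Two codewords extend $w$.
Lemmas~\ref{lem:sibling} and~\ref{lem:exchange}(a) give another child $w'$
with
\[
|w|+|w'|<|\pi|+L\leq|\pi|+|y_2|.
\]
Both children are shorter than $L\leq n$. Exchanging $\pi,y_2$ for $w,w'$
decreases the total length.
\end{enumerate}
\end{IEEEproof}

Since the optimal codes of \cite{ts} lie in $\Dn$, the next statement contains
both assertions of Conjecture~18 of that paper.

\begin{cor}\label{cor:conj}
Suppose $S\overset{\pi}\Rightarrow S'$ and $\|S'\|\geq\|S\|$. Then $S'$ is not
in $\Dn$ and occurs in no shortest transformation from $R_n$ to a code in
$\Dn$. If also $\overline\pi\in S$ and
$S\overset{\overline\pi}\Rightarrow S''$, the same holds for $S''$.
\end{cor}
\begin{IEEEproof}
Complementation maps $\N_n(\pi)$ onto $\N_n(\overline\pi)$, so
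$\|S''\|=\|S'\|$. Apply Lemma~\ref{lem:distance} and
Theorem~\ref{thm:descent} to each of the two steps.
\end{IEEEproof}

{\em Remark:} Strict descent does require dominated codes to be discarded. We
have $R_4\Rightarrow\{00,\ 11,\ 010,\ 101\}$, and both codes have total length
$10$, which is optimal for the uniform source.

\section{Counting Optimal Symmetric Fix-Free Codes}

Lemma~\ref{lem:window} confines all codewords other than $0$ and the basic
words to a range of $O(\log n)$ lengths. This limits the number of length
sequences.

\begin{theorem}\label{thm:few}
The codes in $\On\cup\Dn$ have $2^{O(\log^2n)}$ distinct sorted length
sequences. The sequences of the codes in $\Dn$ can be listed, with one code
for each, in time $2^{O(\log^2n)}$.
\end{theorem}
\begin{IEEEproof}
Let $C\in\On\cup\Dn$. Let $Y$ be the set of all basic words if $0\in P(C)$,
and let $Y=\{s_i:i\geq1\}$ otherwise. Then $Y$ is prefix-free and covers $C$.
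Put $Z=Y\cap P(C)$. If $Z\neq\emptyset$, let $k\leq n$ be the least length in
$Z$ and put $L^*=2k+\lfloor2\log n\rfloor+16$. By Lemma~\ref{lem:window}, no
codeword is longer than $L^*$, so the lengths in $Z$ lie between $k$ and
$k+\log n+9$. There are thus $n^{O(1)}$ candidates for the pair $(Y,Z)$.

Let $U$ be the set of extensions of words of $Z$ having length at most $L^*$,
with $U=\emptyset$ if $Z=\emptyset$. By (\ref{eq:sums}),
$|U|\leq2\sum_{i\geq k}2^{(L^*-2i+5)/2}=O(n)$. The lengths in $U$ lie in
$[2k-1,L^*]$, so the subsets of $U$ have only $2^{O(\log^2n)}$ different
multisets of lengths. The set $(Y\setminus Z)\cup(C\cap U)$ is prefix-free and
contains $C$. By Lemma~\ref{lem:exchange}(a), $C$ consists of $n$ shortest
words of it. So the length sequence of $C$ is determined by $(Y,Z)$ and one of
these multisets, which proves the first claim.

For the second, consider each candidate $(Y,Z)$ and regard $U$ as a forest
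under the parent relation. A prefix-free subset of the subtree at $u$ is
either $\{u\}$ or a union of possibly empty prefix-free subsets of the
subtrees at the children of $u$. Working upward and merging one subtree at a
time, we compute all multisets of lengths of prefix-free subsets
$A\subseteq U$, keeping one $A$ for each. This takes $O(n)$ merges of lists of
size $2^{O(\log^2n)}$. For each $A$ we record $n$ shortest words of
$(Y\setminus Z)\cup A$. Every recorded set is a code, and every length
sequence of $\Dn$ occurs. Pairwise comparison then removes the repeated and
the dominated sequences.
\end{IEEEproof}

We next show that the exponent $\log^2n$ has the right order. For the rest of
the paper $n$ is sufficiently large, $k=\lfloor\frac23\log n\rfloor$, and $I$
is the set of integers in $[2.35k,\ 2.45k]$. For any set $X$ of children of
$s_k$ with lengths in $I$, define the prefix-free set
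\[
F_X=\{s_i:i\neq k\}\ \cup\ (\N(s_k)\setminus X)\ \cup\ \bigcup_{w\in X}\N(w).
\]
Let $C_X$ consist of $n$ shortest words of $F_X$, and let $L$ be its maximum
codeword length. By (\ref{eq:sums}), $F_X$ has at most $t+2^{(t-2k+5)/2}$
words of length at most $t$. By Lemma~\ref{lem:children}, it has at least
$0.9\cdot2^{t/2-k}$ words of length $t$ when $t>2.45k$. Hence, uniformly in
$X$,
\begin{equation}
L=2k+2\log n+O(1)=5k+O(1).
\label{eq:5k}
\end{equation}
We will obtain a source for $C_X$ from the slopes of a convex function.

\begin{lemma}\label{lem:weight}
For each $X$ there is a convex, nonincreasing function $f$ on the nonnegative
integers such that
\begin{itemize}
\item[(a)] $f(t)>0$ for $t<L$ and $f(t)=0$ for $t\geq L$;
\item[(b)] $f(t-1)-2f(t)+f(t+1)>0$ for every $t$ within distance $1$ of $I$;
\item[(c)] $\sum_{c\in C}f(|c|)\leq\sum_{c\in C_X}f(|c|)$ for every $n$-word
code $C$.
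\end{itemize}
\end{lemma}
\begin{IEEEproof}
Define
\begin{align*}
f_0(t)&=\max\{L-t,\,0\}, &
\phi(t)&=f_0(2t-k)+\sum_{j\geq-1}g(j)f_0(2t+j),\\
f_1(t)&=\max\{f_0(t),\,\phi(t)\}, &
\psi(t)&=\sum_{j\geq-1}g(j)f_1(2t+j),
\end{align*}
and let $f(t)=\max\{f_1(t),\psi(t)\}$ for $t>k$. Each sum has finitely many
nonzero terms, and all of these functions are convex and nonincreasing.

If $t\geq3k-2$, then $2t-1\geq L$ by (\ref{eq:5k}), so
$\phi(t)=f_0(2t-k)\leq f_0(t)$ and $f_1(t)=f_0(t)$. It follows that
$\psi(t)\leq\phi(t)$ for $t\geq2k-1$. Thus
\[
f(t)=f_1(t)\ \mbox{ for } t\geq2k-1,\qquad
f(t)=f_0(t)\ \mbox{ for } t\geq3k-2,
\]
and (a) will hold once $f$ is extended convexly. Write
$W(A)=\sum_{w\in A}f(|w|)$ for the {\em weight} of a set $A$. By
Lemma~\ref{lem:shift}, a child $w$ of $s_k$ has one extension of length
$2|w|-k\geq3k-2$, has $g(j)$ extensions of length $2|w|+j$ for each $j\geq-1$,
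and has no others. Using also the count of the extensions of a basic word, we
obtain
\begin{align}
W(\E(w))&=\phi(|w|)\leq f(|w|), & &w\in\N(s_k), \label{eq:child}\\
W(\E(s_i))&=\psi(i)\leq f(i), & &i>k. \label{eq:root}
\end{align}

Now set $f(k)=2f(k+1)-f(k+2)$. We claim that
\begin{equation}
f(k)\leq W(\N(s_k)).
\label{eq:top}
\end{equation}
By (\ref{eq:sums}) and (\ref{eq:5k}), $f_1(t)=O(2^{k/2})$ for $t\geq2k-1$,
whereas $\psi(k)\geq g(L-2k-1)=\Omega(2^{3k/2})$. Since $g(j+2)=2g(j)$,
\[
\psi(t)=2\psi(t+1)+f_1(2t-1)+f_1(2t).
\]
Hence $\psi(k+1)=(\frac12+o(1))\psi(k)$ and
$\psi(k+2)=(\frac14+o(1))\psi(k)$. The definitions give
$\psi(t)\leq f(t)\leq\psi(t)+L$ for $t>k$, so $f(k)=(\frac34+o(1))\psi(k)$.
On the other hand, $W(\N(s_k))\geq0.9\,\psi(k)$ by Lemma~\ref{lem:children}.
This proves (\ref{eq:top}).

For $i=k-1,\dots,1$ in turn, set
\[
f(i)=\max\{2f(i+1)-f(i+2),\ W(\E(s_i))\},
\]
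which uses only values already defined, and set $f(0)=2f(1)-f(2)$. The
function $f$ remains convex and nonincreasing. With (\ref{eq:root}), we now
have $W(\E(s_i))\leq f(i)$ for every $i\neq k$.

If $t$ is within distance $2$ of $I$, then
$\phi(t)\geq g(L-2t-1)=\Omega(2^{0.05k})$. This exceeds $L$, so
$f(t)=\phi(t)$. Every summand of $\phi$ is convex, and the one with $j=L-2t$
has a positive second difference at $t$. This proves (b).

For (c) we may assume $1\notin C$. For $i\neq k$, the codewords with prefix
$s_i$ form either $\{s_i\}$ or a subset of $\E(s_i)$, so their weight is at
most $f(i)$. In the same way, (\ref{eq:child}) and (\ref{eq:top}) show that
the codewords with prefix $s_k$ have weight at most $W(\N(s_k))$. Thus
$W(C)\leq W(F_\emptyset)$.

Finally, let $w\in X$. Its children have length at least $2|w|-k$. By
Lemma~\ref{lem:shift}, its other extensions have length at least
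$3|w|-2k\geq5.05k>L$, and so have weight zero. Hence
$W(\N(w))=\phi(|w|)=f(|w|)$, and $W(F_\emptyset)=W(F_X)$. Since $C_X$ contains
every word of $F_X$ shorter than $L$, we also have $W(F_X)=W(C_X)$.
\end{IEEEproof}

\begin{theorem}\label{thm:many}
Any collection of $n$-word codes which contains an optimal code for every
source has $2^{\Omega(\log^2n)}$ distinct length sequences.
\end{theorem}
\begin{IEEEproof}
Fix $X$, let $l_1\leq\dots\leq l_n$ be the lengths of $C_X$, and take $f$ from
Lemma~\ref{lem:weight}. Put
\[
q_i=\frac{f(l_i-1)-f(l_i+1)}{2}.
\]
By convexity and (a), $q_1\geq\dots\geq q_n>0$. Consider the source
proportional to $(q_1,\dots,q_n)$, and let $C'$ be any optimal code for it,
with lengths $l_1'\leq\dots\leq l_n'$. Convexity gives
\begin{equation}
q_i(l_i'-l_i)\geq f(l_i)-f(l_i'),\qquad 1\leq i\leq n.
\label{eq:tangent}
\end{equation}
The left sides have a nonpositive sum because $C'$ is optimal, and the right
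sides have a nonnegative sum by (c). So equality holds in (\ref{eq:tangent})
for every $i$.

If $l_i'\neq l_i$, equality forces $f$ to be affine with slope $-q_i$ between
$l_i$ and $l_i'$. Its second difference then vanishes at $l_i$ and at every
integer strictly between $l_i$ and $l_i'$. One of these points is adjacent to
$l_i'$, so by (b) neither $l_i$ nor $l_i'$ belongs to $I$. For each $t\in I$,
the codes $C'$ and $C_X$ therefore have the same number of words of length
$t$.

Let $x_t$ be the number of words of length $t$ in $X$. The children of words
of $X$ have length at least $3.7k$, so $C_X$ has $1+h(t-2k)-x_t$ words of
length $t\in I$. The length sequence of $C'$ thus determines $(x_t)_{t\in I}$.
By Lemma~\ref{lem:children}, the number of these vectors is
\[
\prod_{t\in I}\bigl(h(t-2k)+1\bigr)\geq
\bigl(0.9\cdot2^{0.175k}\bigr)^{0.1k-1}=2^{\Omega(\log^2n)}.
\]
\end{IEEEproof}

\begin{cor}
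The number of sorted length sequences of codes in $\On$, the corresponding
number for $\Dn$, and the least size of a table containing an optimal code for
every source with $n$ symbols are all $2^{\Theta(\log^2n)}$. Such a table can
be built in time polynomial in that least size.
\end{cor}
\begin{IEEEproof}
By (\ref{eq:abel}), $\Dn$ as well as $\On$ contains an optimal code for every
source. Apply Theorems~\ref{thm:few} and~\ref{thm:many}.
\end{IEEEproof}

We have not tried to optimize the constants, and the construction behind
Theorem~\ref{thm:many} needs values of $n$ far beyond those tabulated in
\cite{ts}. Our results also leave open the question, raised there, of whether
every code in $\Dn$ is optimal for some source.

\end{document}
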